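# Block Encoding Matrix Polynomials with an Optimal, Degree-Independent T-Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault-tolerant circuits for quantum signal processing (QSP) spend non-Clifford gates on loading the target polynomial. For degree $d$ and error $\epsilon$, combining the best existing methods gives roughly $\sqrt{d\log(1/\epsilon)}$ T gates. We remove the dependence on the degree. For any fixed subnormalization greater than one, every degree-$d$ Laurent polynomial $f$ bounded by one on the unit circle has a unitary circuit that block encodes $f(U)$ to error $\epsilon$ for every unitary $U$. The circuit uses $\mathcal O(d)$ controlled queries to $U^{\pm1}$, Clifford gates, and $\mathcal O(\log(1/\epsilon))$ T gates, on $\mathcal O(\sqrt{d\log(d/\epsilon)}+\log(1/\epsilon))$ ancilla qubits. Gates inside the black box $U$ are not counted. Among circuits that access the system only through such queries, the query count and the T-count are both optimal in the worst case. The construction obtains its Toffoli gates from the unknown signal itself. If the spectrum of $U$ stays a fixed distance from $\{\pm1,\pm i\}$, then $\mathcal O(d+\mathrm{polylog}(1/\epsilon))$ queries suffice with no T gate at all.

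## I. Introduction

Quantum signal processing [3–5] turns queries to a unitary $U$ into a block encoding of a bounded polynomial $f(U)$, with a query count proportional to the degree $d$. Much recent work concerns the classical cost of compiling these circuits, either by finding phase factors quickly [6] or by avoiding them. Alase [2] showed that $f$ can enter the circuit through one diagonal matrix of function values. Ko [1] compiled that matrix into explicit rotations in $\mathcal O(d\log d)$ time.

On a fault-tolerant computer the rotations must be approximated by Clifford and T gates, and the T gates are the expensive ones. Synthesizing the rotations separately costs $\mathcal O(d\log(d/\epsilon))$ T gates [7]. Since the interpolation circuit keeps its data in one diagonal matrix, the method of Gosset, Kothari and Wu [8] lowers this to roughly $\sqrt{d\log(1/\epsilon)}$. Their bound is optimal for diagonal unitaries, and $f$ has $\Theta(d)$ free parameters. One might therefore expect it to be optimal for QSP.

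We show that it is not. For any fixed subnormalization $\alpha>1$, it suffices to use $\mathcal O(d)$ queries and $\mathcal O(\log(1/\epsilon))$ T gates, and both bounds are tight. Outside its queries, a polynomial transformation of any degree thus needs asymptotically no more T gates than one single-qubit rotation. The price is about $\sqrt d$ ancilla qubits. If $U$ is itself compiled into T gates, those still dominate the total. The saving concerns signals that are supplied natively, such as an analog evolution.

The idea is that a query acts on its control qubit as a rotation by the unknown eigenphase. Suppose this phase lies at distance about $k/d$ from a fixed finite set of angles. Up to logarithms, $d/k$ queries then produce a Toffoli gate. Only $\mathcal O(k)$ interpolation points are relevant to such phases, and their values can be loaded with about $\sqrt k$ Toffoli gates. The resulting costs $d/\sqrt k$ are summable over dyadic $k$, and no counting argument forces the actual T gates to carry the data.

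## II. Comparison to related work

Table I compares circuits for a general Laurent polynomial. Its third row combines published results, and to our knowledge no better T-count was known. Recent optimal T-counts for block encodings [10, 11] concern the construction of the input unitary, which we treat as a black box.

| Circuit | Queries | T gates outside the queries | Ancillas | Subnormalization |
|---|---|---|---|---|
| GQSP [5] with [7] | $\mathcal O(d)$ | $\mathcal O(d\log\frac d\epsilon)$ | $1$ | $1$ |
| Interpolation [1, 2] with [7] | $\mathcal O(d)$ | $\mathcal O(d\log\frac d\epsilon)$ | $\mathcal O(\log d)$ | $\sqrt2$ |
| Interpolation [1, 2] with [8] | $\mathcal O(d)$ | $\mathcal O(\sqrt{d\log\frac1\epsilon})+\mathrm{polylog}\frac d\epsilon$ | as the T-count | $\sqrt2$ |
| Theorem 1 | $\mathcal O(d)$ | $\mathcal O(\log\frac1\epsilon)$ | $\mathcal O(\sqrt{d\log\frac d\epsilon}+\log\frac1\epsilon)$ | any fixed $\alpha>1$ |

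*Table I. Costs of block encoding a bounded polynomial of degree $d$ to error $\epsilon$.*

Clifford gates together with any fixed non-Clifford gate are universal [13], and noisy magic states can be distilled [14]. Neither fact applies directly here. The eigenphase is unknown, it must remain in superposition, and it may equal a Clifford angle.

Several ingredients are borrowed.

- The outer circuit is Alase's [2], with a wider window. Low [12] also trades window length for normalization.
- Tables are loaded as in [8], which builds on [9].
- Lemma 1 uses the composite-pulse recursion of Levitt and Ernst [15], and Lemma 2 uses T-state catalysis [16].
- The scale-by-scale test resembles gapped phase estimation [17].
- A polynomial identity from Daubechies' wavelet construction [18] lets us divide out signal-dependent amplitudes.

Our lower bounds are elementary counting arguments. The $\log(1/\epsilon)$ bound is the analogue of the known one for a single rotation [19].

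## III. Main Result

**Definition 1.** A *signal circuit* is a unitary circuit made of H, S, CNOT and T gates on ancilla qubits, and of *queries*. A query applies $U$ or $U^\dagger$ to the system, controlled by one ancilla. A signal circuit $C$ *$(\alpha,\epsilon)$-encodes* $f$ if
$$\|\alpha\langle0|C|0\rangle-f(U)\|\le\epsilon\quad\text{for every unitary }U,$$
where $|0\rangle$ is the all-zero ancilla state.

Let $\mathcal B_d$ be the set of Laurent polynomials of degree at most $d\ge1$ with $|f|\le1$ on the unit circle. Throughout, $\alpha>1$ is fixed, $0<\epsilon\le1/2$, and implied constants may depend on $\alpha$.

**Theorem 1 (Degree-independent T-count).** *Every $f\in\mathcal B_d$ is $(\alpha,\epsilon)$-encoded by a signal circuit with $\mathcal O(d)$ queries and $\mathcal O(\log\frac1\epsilon)$ T gates. The circuit has $\mathcal O((d+\log\frac1\epsilon)\log\frac d\epsilon)$ Clifford gates and $\mathcal O(\sqrt{d\log\frac d\epsilon}+\log\frac1\epsilon)$ ancillas.*

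**Theorem 2 (Lower bounds).** *Let $\epsilon$ be smaller than a constant depending on $\alpha$.*

*(a) For some $f\in\mathcal B_d$, every signal circuit that $(\alpha,\epsilon)$-encodes $f$ has at least $d$ queries and $\Omega(\log\frac1\epsilon)$ T gates. The T-count bound holds even if correctness is required only at one prescribed eigenvalue in $\{\pm1,\pm i\}$.*

*(b) If every $f\in\mathcal B_d$ can be $(\alpha,\epsilon)$-encoded with at most $a$ ancillas, $q$ queries and $t$ T gates, then $a(q+t+a)=\Omega(d\log\frac1\epsilon)$.*

By (b), single-ancilla circuits need $q+t=\Omega(d\log\frac1\epsilon)$, however their phase factors are chosen.

**Theorem 3 (No T gates).** *Fix $\gamma>0$ and consider only unitaries whose eigenvalues satisfy $|z^4-1|\ge\gamma$. On this class, every $f\in\mathcal B_d$ is $(\alpha,\epsilon)$-encoded with $\mathcal O(d+\mathrm{polylog}\frac1\epsilon)$ queries and no T gate. The constants also depend on $\gamma$.*

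We prove Theorem 1 in this section and the other two in Section IV.

On an eigenvector of $U$ with eigenvalue $z=e^{i\theta}$, a query acts as $\mathrm{diag}(1,z^{\pm1})$ on its control. We may therefore work with one $z$ at a time. Two queries and Clifford gates implement $e^{\pm i\theta P}$ for any nontrivial Pauli string $P$. We write
$$\omega=32\theta,\qquad \kappa_m=\cos^2(m\omega/2),\qquad \zeta=e^{i\pi/4}.$$
For an angle $u$, $|u|$ is its distance to $2\pi\mathbb Z$.

The *block* of a circuit on some registers is obtained by starting and projecting all its other qubits in $|0\rangle$. Subcircuits use separate work qubits, so their blocks multiply. The *size* of a Clifford+T circuit is its T-count plus its number of qubits.

### A. Non-Clifford gates from the signal

**Lemma 1 (Switched CCZ).** *Let $m\ge1$ be an integer, $N$ a power of two, and $e$ a qubit. The following circuits exist. Each commutes with $Z_e$, has no T gate, and uses $\mathcal O(mN)$ queries and Clifford gates.*

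*(a) A test on a fresh qubit. It leaves $|0\rangle$ unchanged if $e=0$, and produces $|1\rangle$ with probability $1-\kappa_m^N$ if $e=1$.*

*(b) A circuit whose block on three data qubits is $I$ if $e=0$, and exactly $(1-\kappa_m^N)\,\mathrm{CCZ}$ if $e=1$.*

*Proof.* Let $G\in\{I,\mathrm{CCZ}\}$ act on the data, let $h$ be a further qubit, and put $n_e=(I-Z_e)/2$. Define
$$P_0=\exp(-8im\theta\, n_eGX_h).$$
The operator $8n_eG$ is a fixed integer combination of $Z$-strings. Hence $P_0$ is a product of commuting Pauli rotations by integer multiples of $\theta$, and it costs $\mathcal O(m)$ queries. Set
$$P_{j+1}=P_j^\dagger S_hP_j,\qquad Q_j=P_j^\dagger Z_hP_j,\qquad Q=Q_{\log_2N}.$$
The circuit $Q$ contains $2N$ factors $P_0^{\pm1}$. If $e=0$, all $P_j$ are diagonal and $Q=Z_h$.

Let $e=1$ and $G=I$, and put $c_j=\langle0|Q_j|0\rangle$. Then $c_0=\cos(m\omega/2)$. Since $P_{j+1}=\frac12\big((1+i)I+(1-i)Q_j\big)$,
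$$c_{j+1}=2|\langle0|P_{j+1}|0\rangle|^2-1=c_j^2 .$$
Thus $\beta=\langle1|Q|0\rangle$ satisfies $|\beta|^2=1-\kappa_m^N$, which proves (a).

Now let $G=\mathrm{CCZ}$. On its $-1$ eigenspace, $P_0$ is conjugated by $Z_h$. So is $Q$, because $Z$ commutes with $S$. Therefore $\langle1|Q|0\rangle_h=\beta\,\mathrm{CCZ}$.

Take two fresh qubits. To the first, apply $Q$ with $G=\mathrm{CCZ}$ and then a CNOT from $e$. To the second, apply a CNOT from $e$ and then $Q$ with $G=I$. The block is $I$ for $e=0$. As $Q$ is Hermitian, it is $\beta\bar\beta\,\mathrm{CCZ}$ for $e=1$. ∎

The eigenphase affects only a scalar factor, and the gate itself is exact. This property extends to whole circuits.

**Lemma 2 (Switched circuits).** *There is a constant $C_0$ with the following property. Let a Clifford+T circuit of size $L$ have block $A$, and let $K\ge C_0L$ be an integer. Given a catalyst qubit in the state $|T\rangle=T|+\rangle$, there is a circuit without T gates whose block preserves the catalyst and equals*
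$$|0\rangle\langle0|_e\otimes I+|1\rangle\langle1|_e\otimes wA,\qquad w=(1-\kappa_m^N)^K. \tag{1}$$
*It uses $\mathcal O(mNK)$ queries, $\mathcal O(K)$ qubits and $\mathcal O(mNK+K^2)$ Clifford gates. Alternatively, (1) can be realized with $w=1$ by a query-free Clifford+T circuit of size $\mathcal O(L)$ with $\mathcal O(L^2)$ gates.*

*Proof.* For a signed Pauli string $P$, let $T_P=\frac12(I+P)+\frac\zeta2(I-P)$. Moving the Clifford gates to one end writes the circuit as at most $L$ gates $T_P$ and one Clifford unitary.

The symplectic matrix of that unitary is a product of $\mathcal O(L)$ transvections [20], each realized by some $T_P^2$. What remains is a Pauli string $P=T_P^4$ times a power of $\zeta I=T_{-I}$. So the circuit is a product of $\mathcal O(L)$ gates $T_P$. Each is implemented by copying the eigenvalue of $P$ to a work qubit $v$ with $\mathcal O(L)$ Clifford gates, applying $T$ to $v$, and undoing the copy.

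Since $SX|T\rangle=\zeta|T\rangle$, applying $SX$ to the catalyst under the control of $v$ applies $T$ to $v$. This takes a CNOT followed by a controlled-$S$. The latter consists of a Toffoli gate onto a fresh qubit, an $S$ gate there, and a second Toffoli gate.

Regard this CNOT as a Toffoli gate with one control set to $1$. Implement the three Toffoli gates by Lemma 1(b), with Hadamard gates on the target. If $e=0$ they are absent, $S$ acts on $|0\rangle$, and the copy is undone, so the block is $I$. If $e=1$, each contributes a factor $1-\kappa_m^N$. Switched CCZ gates on fresh qubits bring the exponent up to $K$.

For the last claim, use ordinary Toffoli gates with the additional control $e$. ∎

We call these the *signal version* and the *T version* of the circuit. One catalyst serves the entire construction, and preparing and unpreparing it costs two T gates.

### B. Polynomials of polylogarithmic degree

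Fix an integer $g\ge2$ such that $\rho=1-2^{1-g}$ satisfies $\alpha\rho^4\ge1$. Let $\ell$ be an integer precision parameter, larger than a constant depending on $\alpha$. From now on, polynomials are trigonometric polynomials in $\omega$. Target polynomials take values in the $32\times32$ matrices, acting on a five-qubit register, and $\|F\|_\infty=\sup_\omega\|F(\omega)\|$.

We use the interpolation circuit reviewed in Appendix A, which we call a *frame*. It has a register $J$ with $M=2^n$ states, nodes $\omega_k=2\pi k/M$, and Fourier states $|\varphi_k\rangle$. It costs $\mathcal O(M)$ queries and $\mathcal O(1)$ T gates, and it surrounds a *middle* circuit. If the middle has block $\sum_k|\varphi_k\rangle\langle\varphi_k|\otimes A_k$, then the frame has block $\sum_k\mathcal K(\omega-\omega_k)A_k$. The kernel $\mathcal K$ has degree less than $M$, and
$$\sum_k|\mathcal K(\omega-\omega_k)|\le1,\qquad \sum_k\mathcal K(\omega-\omega_k)F(\omega_k)=\rho F(\omega)\quad\text{if }\deg F\le M/2^g. \tag{2}$$

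By Lemma 7, a *table* of $M'$ contractions can be block encoded, with error $2^{-r}$ in each entry, in size $\mathcal O(\sqrt{M'r}+r)$. The nodes with $|\omega_k|\le R$ are distinguished by the low bits of $k$. A table for them therefore needs only $\mathcal O(MR+1)$ entries.

**Lemma 3.** *Let $\|F\|_\infty\le1$ and $\deg F\le D$, where $1\le D\le2\ell^6$. There is a circuit, controlled by a qubit $e$, whose block is within $\mathcal O(2^{-\ell})$ of $\rho^3F(\omega)$ if $e=1$, and of $\rho^2I$ if $e=0$. It uses $\mathcal O(D)$ queries, $\mathcal O(\ell)$ T gates, $\mathcal O(\sqrt{D\ell}+\ell)$ qubits and $\mathcal O((D+\ell)\ell)$ Clifford gates.*

*Proof.* A first frame loads $F$ with a precision that decreases away from $\omega=0$. A second frame cancels the remaining error using the signal.

Both frames will have $\mathcal O(\log\ell)$ index qubits. By Lemma 7, their Fourier transforms cost $\mathcal O(\ell)$ T gates at error $2^{-\ell}$. We analyze the frames with exact Fourier transforms, which changes the final block by $\mathcal O(2^{-\ell})$.

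*Step 1: scales.* Put $R_b=2^b\ell/D$, and let $B$ be the least $b\ge0$ with $R_b\ge\pi$. Let $\Gamma\ge2$ be a constant to be fixed in Step 4. Until then, implied constants do not depend on $\Gamma$. For $1\le b\le B$, define
$$Y_b=\{\omega:R_b/4\le|\omega|\le2R_b\},\quad m_b=\max\{1,\lfloor\pi/(2R_b)\rfloor\},\quad K_b=\lceil\Gamma\ell2^{b/2}\rceil .$$
On $Y_b$ we have $\pi/16\le m_b|\omega|\le\pi$, so $\kappa_{m_b}\le\kappa_*:=\cos^2(\pi/32)$.

Put $\eta=2^{-g-3}=(1-\rho)/16$. Let $N_b$ be the least power of two with $K_b\kappa_*^{N_b}\le\eta\ell4^{-b}$. Define the polynomials $x_b=\kappa_{m_b}^{N_b}$ and $w_b=(1-x_b)^{K_b}$. Then
$$K_bx_b\le\eta\ell4^{-b}\quad\text{and}\quad x_b\le\tfrac18\qquad\text{on }Y_b. \tag{3}$$
Since $m_b=\mathcal O(D/(\ell2^b))$ and $N_b=\mathcal O(b+\log\Gamma)$,
$$\sum_bm_bN_bK_b=\mathcal O(D\,\Gamma\log\Gamma). \tag{4}$$

*Step 2: the first frame.* Lemma 6 provides a scalar polynomial $\Delta$ of degree $\mathcal O(D)$ with $\Delta(0)=1$, $|\Delta|\le1$, and $|\Delta(u)|\le\eta2^{-\ell}$ for $|u|>R_0$. It also provides a circuit that multiplies $|\varphi_k\rangle$ by $\Delta(\omega-\omega_k)$. Take a frame with $M_1=\mathcal O(D)$ nodes such that $M_1/2^g\ge D+\deg\Delta$.

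The *zone* of a node is the least $b\ge0$ with $|\omega_k|\le R_b$. For zone $b$, take a table with $\mathcal O(\ell2^b)$ entries $\widetilde F_k$ satisfying
$$\|\widetilde F_k-F(\omega_k)\|\le2^{-r_b},\qquad r_b=\lceil16\ell4^{-b}\rceil+g+3 .$$

- If $4^b\le16\ell$, use the T version of this table. Here $r_b=\mathcal O(\ell4^{-b})$, so its size is $\mathcal O(\ell2^{-b/2})$. These sizes sum to $\mathcal O(\ell)$.
- If $4^b>16\ell$, use the signal version with parameters $(m_b,N_b,K_b)$. The table has size $\mathcal O(\sqrt{\ell2^b})$, so Lemma 2 applies for large $\Gamma$.

The middle has an enabling qubit. It applies the $\Delta$ circuit and the inverse Fourier transform. If enabled, it raises a flag for the zone of $k$. It then applies all the tables, each switched by its flag, erases the flags, and applies the Fourier transform. The flags cost $\mathrm{polylog}\,\ell$ T gates.

If disabled, the frame has block $\rho I$, by (2) applied to $u\mapsto\Delta(\omega-u)$. If enabled, its block is
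$$A^{(1)}(\omega)=\sum_k\mathcal K(\omega-\omega_k)\Delta(\omega-\omega_k)A_k(\omega),$$
where $A_k$ is $\widetilde F_k$ or $w_b(\omega)\widetilde F_k$, according to the version used.

Suppose $\omega_k$ has zone $b$ and $|\omega-\omega_k|\le R_0$. We claim that $\|A_k(\omega)-F(\omega_k)\|\le2^{1-r_b}$. For the T version this is immediate. For the signal version we have $b\ge3$, so $\omega\in Y_b$. Then (3) gives $1-w_b\le K_bx_b\le\eta/16\le2^{-r_b}$, which proves the claim.

Let $E=\rho F-A^{(1)}$. By (4), this is a polynomial of degree $\mathcal O(D\,\Gamma\log\Gamma)$, and $\|E\|_\infty\le2$. Applying (2) to $u\mapsto\Delta(\omega-u)F(u)$ gives
$$E(\omega)=\sum_k\mathcal K(\omega-\omega_k)\Delta(\omega-\omega_k)\big(F(\omega_k)-A_k(\omega)\big).$$
If $|\omega|\le2R_b$, every node within $R_0$ of $\omega$ has zone at most $b+2$. The other nodes are suppressed by $\Delta$. Since $r_b$ is nonincreasing, for all $b\ge0$,
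$$\|E(\omega)\|\le2^{1-r_{b+2}}+2\eta2^{-\ell}\le4\eta\,2^{-\ell4^{-b}}\qquad\text{when }|\omega|\le2R_b. \tag{5}$$

*Step 3: dividing the error by the factors $w_b$.* For $0\le b<B$, Lemma 5 gives a polynomial probability density of degree $\mathcal O(\Gamma D)$ with mass at most $8^{-K_{b+1}}$ outside $[-R_b/2,R_b/2]$. Let $\Lambda_b$ be its convolution with the indicator of $[-R_b,R_b]$, and put $\Lambda_B=1$. The polynomials $\chi_b=\Lambda_b-\Lambda_{b-1}$, for $1\le b\le B$, satisfy
$$|\chi_b|\le1,\qquad|\chi_b|\le8^{-K_b}\text{ outside }Y_b,\qquad\sum_b\chi_b=1-\Lambda_0 .$$

The polynomial $\Phi_K(x)=\sum_{j<K}\binom{K-1+j}{j}x^j$ obeys [18]
$$(1-x)^K\Phi_K(x)+x^K\Phi_K(1-x)=1,$$
and $1\le\Phi_K\le4^K$ on $[0,1]$. Hence
$$0\le1-w_b\Phi_{K_b}(x_b)\le\min\{1,(4x_b)^{K_b}\}. \tag{6}$$

Define $G_b=E\,\chi_b\,\Phi_{K_b}(x_b)$, which has degree $\mathcal O(D\,\Gamma\log\Gamma)$. Outside $Y_b$ we have $\|G_b\|\le2\cdot2^{-K_b}$. On $Y_b$, equations (3) and (6) and the inequality $1-x\ge4^{-x}$ on $[0,\frac12]$ give
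$$\Phi_{K_b}(x_b)\le1/w_b\le4^{K_bx_b}\le2^{\ell4^{-b}} .$$
The decay in (5) offsets this growth, so $\|G_b\|\le4\eta$ on $Y_b$. Finally,
$$E-\sum_bw_bG_b=E\Lambda_0+\sum_bE\chi_b\big(1-w_b\Phi_{K_b}(x_b)\big)=\mathcal O(2^{-\ell}). \tag{7}$$
For the first term, use (5) when $|\omega|\le2R_0$ and the tail of $\Lambda_0$ otherwise. The $b$-th summand has norm at most $2\cdot2^{-K_b}$, by (3) and (6) on $Y_b$ and by the bound on $\chi_b$ elsewhere.

*Step 4: the second frame.* Take $M_2=\mathcal O(D\,\Gamma\log\Gamma)$ nodes, enough for (2) to apply to every $G_b$. Table $b$ stores the contractions $\frac4{1-\rho}G_b(\omega_k)$ for $\omega_k\in Y_b$, to error $2^{-\ell}$. Its size is $\mathcal O(\sqrt{\Gamma\log\Gamma}\,\ell2^{b/2})$. We now fix $\Gamma$ so large that this size, and the sizes of the signal tables in Step 2, are at most $K_b/C_0$. We use the signal version of every table in this frame.

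The sets $Y_b$ with $b$ in one residue class modulo $4$ are disjoint. Two qubits prepared and projected in $|+\rangle$ select a class uniformly. The middle is built as in Step 2, without $\Delta$. Flag $b$ is raised when the frame is enabled, $b$ is in the selected class, and $\omega_k\in Y_b$. If the frame is enabled and no flag is raised, we flip a work qubit, so that this case contributes zero.

If disabled, this frame has block $\rho I$. If enabled, we may add the omitted nodes to each table at total error $\mathcal O(\sum_b2^{-K_b})$. By (2) and (7), the block is then
$$A^{(2)}=\frac\rho{1-\rho}\sum_bw_bG_b+\mathcal O(2^{-\ell})=\frac\rho{1-\rho}E+\mathcal O(2^{-\ell}).$$

*Step 5: combining the frames.* Prepare and project $g$ further qubits in $|+\rangle$. Their bits are all equal with probability $1-\rho$. When $e=1$, enable the second frame in that case and the first frame otherwise. When $e=0$, enable neither. Run both frames and erase the enabling qubits.

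The block is $\rho^2I$ for $e=0$. For $e=1$ it is
$$\rho\big(\rho A^{(1)}+(1-\rho)A^{(2)}\big)=\rho^3F+\mathcal O(2^{-\ell}).$$
The query count is $\mathcal O(D)$ by (4), and the T-counts above sum to $\mathcal O(\ell)$. The other bounds follow from Lemma 2, since $\sum_bK_b=\mathcal O(\sqrt{D\ell}+\ell)$. ∎

### C. The proof of the main result

*Proof of Theorem 1.* It suffices to obtain the block $\rho^4f(z)+\mathcal O(2^{-\ell})$. We then replace $f$ by $f/(\alpha\rho^4)$ and take $\ell=\lceil\log_2(1/\epsilon)\rceil+\mathcal O(1)$.

*Step 1: passing from $\theta$ to $\omega$.* Write $f(z)=\sum_nc_nz^n$. For $0\le a,a'<32$, set
$$F(\omega)_{aa'}=\sum_nc_{32n+a'-a}\,e^{in\omega},\qquad|v(z)\rangle=\frac1{\sqrt{32}}\sum_az^a|a\rangle .$$
Then $\deg F\le d$, and $F(\omega)|v(z)\rangle=f(z)|v(z)\rangle$ whenever $z^{32}=e^{i\omega}$. These $32$ vectors are orthonormal, so $\|F\|_\infty\le1$. Hadamard gates and $31$ queries prepare $|v(z)\rangle$, so it is enough to block encode $\rho^4F$.

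Let $M$ be the least power of two with $M\ge2^{g+1}d$, and put $M_s=M/2^s$. If $M\le2\ell^6$, apply Lemma 3 to $\rho F$. Otherwise let $S\ge1$ be the largest integer with $M_S\ge\ell^6$.

*Step 2: local copies of $F$.* Since $\ell2^S=\mathcal O(d/\ell^5)$, Lemma 5 gives a density $\mu$ of degree at most $d$ with mass at most $2^{-\ell-1}$ on $|u|>\pi/2^{S+1}$. For $0\le s\le S$, let $\psi_s$ be the convolution of $\mu$ with the indicator of $[-\pi/2^s,\pi/2^s)$. Define $F_s$ by
$$F_s(2^s\omega)=\sum_{j=0}^{2^s-1}(F\psi_s)(\omega+2\pi j/2^s).$$
This is a convex combination of values of $F$, because the translates of $\psi_s$ sum to one. Consequently $F_0=F$, $\|F_s\|_\infty\le1$, $\deg F_s\le2d/2^s\le M_s/2^g$, and
$$\|F_s(2^s\omega)-F(\omega)\|\le2^{-\ell}\qquad\text{if }2^s|\omega|\le\pi/2 . \tag{8}$$

*Step 3: selecting a scale without T gates.* Let $r_s$ be the least power of two with $r_s\ge C(\ell+\log_2M_s)$, for a large constant $C$. Then $r_s=\mathcal O(M_s^{1/6})$.

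Start with a qubit $e_S=1$. For $s=0,\dots,S-1$, run a chain of $r_s$ tests from Lemma 1(a), with $m=2^s$ and $N=r_s$. The first test is controlled by $e_S$, and each later test by the output of the previous one. Call the last output $e_s$, and add it to $e_S$ with a CNOT.

Afterwards, exactly one of $e_0,\dots,e_S$ equals $1$ in every branch. Let $p_s(\omega)$ be the probability that it is $e_s$, and put $y_s=\kappa_{2^s}^{r_s}$. For $s<S$,
$$p_s\le(1-y_s)^{r_s},\qquad\sum_{s'>s}p_{s'}\le1-(1-y_s)^{r_s}\le r_sy_s . \tag{9}$$

*Step 4: one shared frame.* Take a frame with $M$ nodes. By Lemma 4, its top $\log_2M_s$ index qubits form a frame with $M_s$ nodes for the angle $2^s\omega$.

For $s<S$, take a middle circuit on these qubits that loads the values of $\rho F_s$ to error $\mathcal O(2^{-r_s})$. By Lemma 7 it has size $\mathcal O(\sqrt{M_sr_s})$, including its Fourier transforms. Insert its signal version, switched by $e_s$, with parameters $m=2^s$, $N=r_s^2$ and $K'_s=\mathcal O(\sqrt{M_sr_s})$. Its scalar factor is $w'_s=(1-y_s^{r_s})^{K'_s}$.

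After the frame, run the circuit of Lemma 3 for $F_S$, controlled by $e_S$ and with $U$ replaced by $U^{2^S}$. Then undo Step 3. Up to error $\mathcal O(2^{-\ell})$, the resulting block is
$$\rho^4\Big(\sum_{s<S}p_sw'_sF_s(2^s\omega)+p_SF_S(2^S\omega)\Big). \tag{10}$$

*Step 5: the error.* By (9), for every $\omega$ and every $s<S$,
$$p_s(1-w'_s)\le K'_s\big(y_s(1-y_s)\big)^{r_s}\le K'_s4^{-r_s}=\mathcal O(2^{-\ell}/M_s).$$
These terms sum to $\mathcal O(2^{-\ell})$, so we may replace each $w'_s$ in (10) by $1$.

Let $t\ge0$ be the least integer with $2^t|\omega|>\pi/4$, with $t=\infty$ when $|\omega|=0$. For $s\le\min\{t,S\}$, equation (8) and $F_0=F$ show that $F_s(2^s\omega)$ is within $2^{-\ell}$ of $F(\omega)$. If $t<S$, then $\kappa_{2^t}\le\cos^2(\pi/8)$, and (9) gives $\sum_{s>t}p_s\le2^{-\ell}$ for large $C$. Hence (10) equals $\rho^4F(\omega)+\mathcal O(2^{-\ell})$.

*Step 6: the cost.* The shared frame uses $\mathcal O(M)$ queries, and Lemma 3 uses $\mathcal O(2^SM_S)=\mathcal O(M)$. The tests and the middle at scale $s$ use
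$$\mathcal O(2^sr_s^2K'_s)=\mathcal O(Mr_s^{5/2}M_s^{-1/2})=\mathcal O(M\,M_s^{-1/12})$$
queries. These sum to $\mathcal O(M)=\mathcal O(d)$.

Outside Lemma 3, only the shared frame and the catalyst use T gates, $\mathcal O(1)$ in total. The qubit and Clifford counts follow from Lemmas 2 and 3, since $\sum_sK'_s=\mathcal O(\sqrt{M(\ell+\log M)})$. ∎

## IV. Discussion

The construction is summarized below. It uses no complementary polynomial and no phase-factor finding.

> **Algorithm 1. QSP with a degree-independent T-count.**
>
> 1. Form $F$ and its local copies $F_0,\dots,F_S$.
> 2. Select a scale coherently with the tests of Lemma 1.
> 3. At a scale $s<S$, load $F_s$ into the shared frame, using Toffoli gates obtained from $U^{2^s}$.
> 4. At scale $S$, load $F_S$ with the two frames of Lemma 3.
> 5. Undo the selection.

The queries are assumed to be exact. We have not optimized the constants or analyzed the classical compilation time. The case $\alpha=1$ and the optimal number of ancillas remain open.

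### A. Optimality

*Proof of Theorem 2.* (a) Take $f(z)=cz^d$ with $c\in[\frac12,1]$, and let $\epsilon\le1/4$. With fewer than $d$ queries, the block has no $z^d$ term. The error is then at least $c$ somewhere on the circle.

At $z\in\{\pm1,\pm i\}$, every query is a Clifford gate. Expand each of the $t$ T gates as $\frac12\big((1+\zeta)I+(1-\zeta)Z\big)$. The resulting $2^t$ Clifford circuits differ only by Pauli strings. The nonzero amplitudes of the stabilizer state prepared by one of them have the form $\zeta^j2^{-s/2}$, with a common $s$. Hence the block equals $2^{-t-s/2}\xi$, where $\xi$ is a sum of at most $4^t$ powers of $\zeta$.

There are at most $(2\cdot4^t+1)^4$ values of $\xi$. A correct block has modulus at least $1/(4\alpha)$, which forces $s=\mathcal O(t+1)$. So circuits with at most $t$ T gates provide $2^{\mathcal O(t+1)}$ usable values. Each serves an interval of values of $c$ of length at most $2\epsilon$. Some $c$ therefore requires $t=\Omega(\log(1/\epsilon))$.

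(b) Move all Clifford gates to one end. Each query or T gate is then specified by its type and a signed Pauli string on $a$ qubits. There are $2^{\mathcal O(a^2)}$ choices for the remaining Clifford unitary, and hence $2^{\mathcal O(a(q+t+a))}$ possible blocks.

The set $\mathcal B_d$ is the unit ball of a normed space of real dimension $4d+2$. By comparing volumes, it contains at least $(2\epsilon)^{-(4d+2)}$ elements at mutual distance greater than $2\epsilon$. These require distinct blocks. ∎

### B. Spectra away from the Clifford angles

Theorem 2(a) shows that each of the eigenvalues $\pm1,\pm i$ forces T gates. They are the only eigenvalues that do.

*Proof of Theorem 3.* Use one frame with $\mathcal O(d)$ nodes, for the angle $\theta$ and the scalar polynomial $f/(\alpha\rho)$. Build its middle by Lemma 7. Replace each T gate by Toffoli and Clifford gates acting on a catalyst, as in Lemma 2. Clifford and Toffoli gates also prepare the catalyst to error $\mathcal O(\epsilon)$ with $\mathrm{polylog}(1/\epsilon)$ gates [21]. The only non-Clifford gates left are $K=\sqrt d\,\mathrm{polylog}(d/\epsilon)$ Toffoli gates.

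To implement CCZ on qubits $a,b,c$, run the recursion of Lemma 1 from $P_0=\exp(-i\theta GX_h)$, with $G\in\{I,\mathrm{CZ}_{ab}\}$. Up to a scalar, one query gives $e^{\pm i\theta P/2}$. Since $2\,\mathrm{CZ}$ is an integer combination of $Z$-strings, $P_0$ costs $\mathcal O(1)$ queries. The scalars cancel in $P_1$.

Let $P_G$ be the result after $\log_2N\ge1$ steps, and put $V=P_I^\dagger P_{\mathrm{CZ}}$. If $ab=0$, then $V=I$. If $ab=1$, then $V=P_I^\dagger ZP_IZ$, so $|\langle0|V|0\rangle|=|\cos2\theta|^N$. Thus $V$ approximately writes $ab$ into a fresh qubit $h$, up to a phase. It follows that $V^\dagger\,\mathrm{CZ}_{hc}\,V$ applies CCZ and restores $h$, with error at most $2|\cos2\theta|^N$.

The hypothesis gives $|\sin2\theta|\ge\gamma/2$, so $N=\mathcal O(\log(K/\epsilon))$ suffices. The query count is $\mathcal O(d+KN)=\mathcal O(d+\mathrm{polylog}(1/\epsilon))$. ∎

### C. Qubitization walk as an input model

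Let $H$ be Hermitian with $\|H\|\le1$. Let $W_H$ be a qubitization walk [22], so that the block of $W_H^{\pm k}$ is the $k$-th Chebyshev polynomial of $H$. We count the reflection inside $W_H$ as part of the query.

**Corollary 1.** *(a) Let $p$ be a complex polynomial of degree $d$ with $|p|\le1$ on $[-1,1]$. Then $p(H)$ can be block encoded with subnormalization $\alpha$ and error $\epsilon$, using $\mathcal O(d)$ controlled walk steps and $\mathcal O(\log\frac1\epsilon)$ other T gates.*

*(b) For $t\ge0$, a randomly chosen circuit applies $e^{-iHt}$ to diamond-norm error $\epsilon$, without postselection, using $\mathcal O(t+\log\frac1\epsilon)$ controlled walk steps and $\mathcal O(\log\frac1\epsilon)$ other T gates.*

*Proof.* For (a), apply Theorem 1 to $U=W_H$ and $f(z)=p((z+z^{-1})/2)$.

For (b), the function $\phi(z)=e^{-it(z+z^{-1})/2}$ is within $\epsilon$ of an element of $\mathcal B_d$ with $d=\mathcal O(t+\log(1/\epsilon))$ [4]. Theorem 1 with $\alpha=2$ gives a block $a=\phi/2+\mathcal O(\epsilon)$. One round of oblivious amplitude amplification [4] turns it into $3a-4a|a|^2$. This is $\phi+\mathcal O(\epsilon)$ and has modulus $1-\mathcal O(\epsilon^2)$. The circuit therefore applies $\phi(W_H)$, whose block is the unitary $e^{-iHt}$, to error $\mathcal O(\epsilon)$.

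The round contains two reflections about the all-zero ancilla state. Following [23], replace each by a test of $\lceil2\log_2(1/\epsilon)\rceil$ random parities, which costs $\mathcal O(\log(1/\epsilon))$ T gates. A nonzero string passes with probability at most $\epsilon^2$. On any fixed state the mean squared error is thus at most $4\epsilon^2$. Rescaling $\epsilon$ completes the proof. ∎

## Appendix A: Review of interpolation circuits

Let $M=2^n$ with $n\ge g$. On the register $J$, define
$$\mathcal W=\sum_je^{ij\omega}|j\rangle\langle j|,\qquad|\varphi_k\rangle=M^{-1/2}\sum_je^{ij\omega_k}|j\rangle .$$
Let $\Pi$ project onto the indices whose top $g$ bits are not all equal, that is, $M/2^g\le j<M-M/2^g$. It is block encoded by flipping a work qubit when these bits are equal.

The frame prepares the uniform state $|+\rangle$, applies $\mathcal W$, the middle, $\Pi$ and $\mathcal W^\dagger$, and projects onto $|+\rangle$. The next lemma adapts [2, Lemma 9].

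**Lemma 4.** *The frame has the block stated in Section III B, and (2) holds. If the middle acts only on the top $n-s\ge g$ bits of $J$, the frame has the same block as a frame with $M/2^s$ nodes at angle $2^s\omega$.*

*Proof.* The coefficient of $A_k$ is
$$\mathcal K(\omega-\omega_k)=\langle+|\mathcal W^\dagger\Pi|\varphi_k\rangle\langle\varphi_k|\mathcal W|+\rangle=\frac1{M^2}\sum_{j\in\Pi}\sum_{j'=0}^{M-1}e^{i(j'-j)(\omega-\omega_k)} .$$
Cauchy–Schwarz gives the first part of (2).

For $F(\omega)=e^{i\nu\omega}$ with $|\nu|\le M/2^g$, summing over $k$ forces $j'\equiv j+\nu\pmod M$. For each of the $\rho M$ indices $j$ in the window, this means $j'=j+\nu$. This gives the second part.

Finally, $|+\rangle$ and $\mathcal W$ are tensor products over the bits of $J$. On an untouched low bit, $\mathcal W^\dagger$ cancels $\mathcal W$. ∎

**Lemma 5.** *For $0<R\le\pi$ and $p\ge1$, there is a probability density on the circle that is a trigonometric polynomial of degree $\mathcal O(p/R)$ and has mass at most $2^{-p}$ outside $[-R,R]$.*

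*Proof.* Normalize the Jackson kernel $\big(\sin(nu/2)/(n\sin(u/2))\big)^{2q}$ with $n=\lceil2\pi/R\rceil$. It is at most $(\pi/(n|u|))^{2q}$, so its integral outside $[-R,R]$ is $\mathcal O(4^{-q}/n)$. Its integral over $|u|\le1/(n\sqrt q)$ is $\Omega(1/(n\sqrt q))$. Take $q=\mathcal O(p)$. ∎

**Lemma 6.** *In the setting of Lemma 3, there is a polynomial $\Delta$ of degree $\mathcal O(D)$ with $\Delta(0)=1$, $|\Delta|\le1$, and $|\Delta(u)|\le\eta2^{-\ell}$ for $|u|>R_0$. On $\mathcal O(\log\ell)$ index qubits, the block $\sum_k\Delta(\omega-\omega_k)|\varphi_k\rangle\langle\varphi_k|$ costs $\mathcal O(D)$ queries and $\mathcal O(\ell)$ further gates and qubits.*

*Proof.* If $R_0\ge\pi$, take $\Delta=1$. Otherwise let $\tau$ be uniform on $\{1,\dots,L\}$, where $L=\lceil2\pi/R_0\rceil$. For $|u|\ge R_0$, we have $|\mathbb E\cos\tau u|\le\pi/(L|u|)\le1/2$.

Each function $\cos\tau u$ is $L$-Lipschitz. Hoeffding's inequality on a net of $\mathcal O(L)$ points therefore gives $h=\mathcal O(\log L)$ values $\tau_i$ with $h^{-1}\sum_i\cos\tau_iu\le3/4$ for all $|u|\ge R_0$. Put
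$$\Delta(u)=\prod_{i=1}^h\Big(\frac{1+e^{i\tau_iu}}2\Big)^p .$$
By the AM–GM inequality, $|\Delta(u)|^2\le(7/8)^{hp}$ for these $u$. Since $h=\mathcal O(\log\ell)$, a choice with $hp=\mathcal O(\ell)$ suffices. The degree is at most $hpL=\mathcal O(D)$.

Adding $\tau$ to $J$ modulo $M$ multiplies $|\varphi_k\rangle$ by $e^{-i\tau\omega_k}$. Prepare and project $h$ groups of $p$ qubits in $|+\rangle$. Let each qubit of group $i$ control the phase $e^{i\tau_i\omega}$ through queries. Compute the Hamming weights $n_i$ of the groups with $\mathcal O(hp)$ gates. Add $\sum_i\tau_in_i$ to $J$ with $\mathrm{polylog}\,\ell$ gates, and erase the weights. ∎

## Appendix B: Review of tables with few T gates

We use the following theorem of Gosset, Kothari and Wu [8]. Any diagonal unitary on $n$ qubits can be implemented to error $2^{-r}$ by a Clifford+T circuit with $\mathcal O(\sqrt{2^nr}+r)$ T gates and ancillas.

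**Lemma 7.** *Let $M=2^n$ and $r\ge2$.*

*(a) For contractions $A_0,\dots,A_{M-1}$ on at most five qubits, there is a circuit of size $\mathcal O(\sqrt{Mr}+r)$ whose block is exactly $\sum_k|k\rangle\langle k|\otimes\widetilde A_k$, where $\|\widetilde A_k-A_k\|\le2^{-r}$.*

*(b) If $r\ge n$, the Fourier transform $|k\rangle\mapsto|\varphi_k\rangle$ can be implemented to error $2^{-r}$ in size $\mathcal O(n^3+r\lceil n/\log_2r\rceil)$.*

*Proof.* (a) Dilate each $A_k$ to a unitary with one more qubit. All these unitaries can be written with one fixed layout of $\mathcal O(1)$ CNOT and single-qubit gates [24]. By the Euler decomposition, a single-qubit gate depending on $k$ is a product of $\mathcal O(1)$ diagonal unitaries and Clifford gates. Apply the cited theorem to each diagonal unitary.

To make the block exactly diagonal in $k$, copy $k$ to a work register, run the circuit on the copy, and undo the copy. Projecting that register onto zero retains only the diagonal blocks.

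(b) The state $M^{-1/2}\sum_je^{-2\pi ij/M}|j\rangle$ is a product state. Split it into groups of at most $\log_2r$ qubits. The cited theorem prepares each group to error $2^{-r-1}/n$ in size $\mathcal O(r)$.

Adding $x$ to this state modulo $M$ produces the phase $e^{2\pi ix/M}$ [21]. Each of the $\mathcal O(n^2)$ controlled phases of the Fourier transform therefore costs $\mathcal O(n)$ Toffoli gates. Unprepare the state at the end. ∎

By the normal form in the proof of Lemma 2, each of these circuits can be written with a number of gates quadratic in its size.
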